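# Primal-dual algorithms with few scaling points for infinite-dimensional Jordan algebras of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear optimization over the cone of squares of a JB-algebra of finite rank $r$, starting from a strictly feasible pair in a fixed wide neighborhood of the central path. To divide the duality gap by $\exp(L)$, Faybusovich and Tsuchiya use $O(rL)$ iterations, and the best general bound is $O(\sqrt r\,L)$. Each iteration solves a Nesterov-Todd system with a new operator. We show that, for every $1\le N\le r$, $O(\sqrt{r/N}\,L)$ iterations suffice if each solves its system for $O(N)$ right-hand sides. For $N=r$ the bound does not depend on the rank, and in the multi-criteria design of a linear regulator the cost of an iteration changes only by a constant factor. The factor $\sqrt{r/N}$ is optimal for deterministic path-following algorithms that access the constraints only through these systems. A second algorithm solves only $O(r^6\log^2(rL))$ systems in total, without nondegeneracy assumptions. This last count excludes exact finite-dimensional computations, whose cost is exponential in the number of spin-factors.

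**Key words:** interior-point algorithms, JB-algebras, second-order cone programming, lower bounds, control theory

## 1 Introduction

Faybusovich and Tsuchiya [5] extended the Jordan-algebraic analysis of interior-point algorithms to infinite dimension. In that setting the main expense lies in the infinite-dimensional linear systems that define search directions. We ask how many such systems, and how many different operators, are needed.

Let $V$ be a JB-algebra of finite rank $r$ with unit $e$, quadratic representation $P$ and scalar product $\langle z,w\rangle=\operatorname{tr}(z\circ w)$. Let $\Omega$ be the interior of its cone of squares. Given $a,b\in V$ and a closed subspace $X$, consider the dual problems

$$\langle a,z\rangle\to\min,\qquad z\in(b+X)\cap\bar\Omega,\tag{1}$$
$$\langle b,w\rangle\to\min,\qquad w\in(a+X^\perp)\cap\bar\Omega.\tag{2}$$

The duality gap of a feasible pair is $\mu(z,w)=\langle z,w\rangle/r$. The pair is strictly feasible if $z,w\in\Omega$. We are given a strictly feasible pair with gap $\mu^0$ and seek one with gap at most $\varepsilon$, where $L=\log(\mu^0/\varepsilon)\ge1$.

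A Nesterov-Todd system with *scaling point* $\zeta\in\Omega$ and right-hand side $f\in V$ is

$$P(\zeta)\xi+\eta=f,\qquad \xi\in X,\ \eta\in X^\perp.\tag{3}$$

It has a unique solution, which we assume to be computed exactly, as in [5]. An *iteration* is a run of such systems with a common scaling point. In the control problem of [5], a new scaling point costs a matrix Riccati equation and about $r/2$ integrations of linear equations, while a new right-hand side costs one integration.

Theorem 4.4 of [5] gives $O(rL)$ iterations with one system each. The best general bound known to us is $O(\sqrt r\,L)$: see [12, 16], [15] for Hilbert spaces, and [1] for wide neighborhoods. For a start in a fixed wide neighborhood, as in [5], we prove the following.

a) For $1\le N\le r$, $O(\sqrt{r/N}\,L)$ iterations with $O(N)$ systems each suffice (Theorem 3.4). Thus $N=r$ gives $O(L)$ iterations, with the same order of systems in total as in [5]. For the control problem this saves a factor $r$ in total work over [5], and a factor $\sqrt r$ over the $O(\sqrt r\,L)$ methods.

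b) Consider deterministic algorithms that learn about $X$ only through (3). If they follow the central path in a wide neighborhood, they need $\Omega(\sqrt{r/N})$ iterations of $N$ systems to divide the gap by 20 (Theorem 4.2). With arbitrary scaling points and $N$ polynomial in $r$, no rank-independent bound can be $o(L/\log L)$ (Theorem 4.3).

c) A total of $O(r^6\log^2(rL))$ systems suffices (Theorem 6.3). Every right-hand side is counted, and the bound involves neither the dimension nor a condition number. Finite-dimensional subproblems are solved exactly and are not counted. This algorithm is not polynomial-time in $r$.

Running a first-order method under a frozen scaling is an old idea; see [11, Chapter 8] and [13, 18]. The work closest to a) is that of Jiang, Kyng and Zöcklein [7], who solve linear programs with logarithmically many matrix inversions. We use a shifted Jordan-algebraic form of their fixed-point equation. Their plain fixed-point iteration takes about $r^2$ projections, and their fast randomized solver needs coordinate access to the projection matrix, which (3) does not provide. Our neighborhood is of the type introduced in [1]. The proofs of b) use the resisting-oracle method of [10].

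Doubly logarithmic dependence on the accuracy is known for one ball constraint [19]. It is also known for the final phase of superlinearly convergent methods, with instance-dependent constants [9]. The proof of c) combines centerpoint cuts [2, 3] with a subspace iteration in the spirit of [6]. Its use of gaps between finitely many scales resembles [17].

## 2 JB-algebras of finite rank

By the classification recalled in [5, Theorem 2.14],

$$V=V_0\oplus V_1\oplus\dots\oplus V_m .$$

Here $V_i=\mathbf R\times Y_i$, $i\ge1$, are the irreducible factors of rank two (spin-factors). Each $Y_i$ is a Hilbert space of any dimension with scalar product $(\cdot|\cdot)$, and $V_0$ is finite-dimensional. The eigenvalues of $(s,y)\in V_i$ are $s\pm\|y\|$. An irreducible factor of rank $k\ne2$ has dimension at most $3k^2$, so

$$n:=m+\dim V_0\le3r^2 .$$

Any finite subset of $V$ lies in a finite-dimensional subalgebra with the same unit and trace. Hence the following standard facts [4, 5, 16] hold in $V$.

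**Proposition 2.1**

i) *Every $z$ has a decomposition $\sum_{j=1}^r\lambda_je_j$, where the $e_j$ are orthogonal idempotents of trace one with sum $e$. The cone $\bar\Omega$ consists of the elements with all $\lambda_j\ge0$ and is self-dual.*

ii) *For $\zeta\in\Omega$, the operator $g=P(\zeta)$ is self-adjoint, satisfies $g\ge\lambda_{\min}(\zeta)^2I$ and maps $\Omega$ onto itself. Moreover $g^{-1}=P(\zeta^{-1})$, $P(gz)=gP(z)g$, and $(gz)^{-1}=g^{-1}z^{-1}$ for $z\in\Omega$.*

iii) *For $z,w\in\Omega$ there is a unique $\zeta\in\Omega$, the Nesterov-Todd point, with $P(\zeta)z=w$. Put $v(z,w)=P(\zeta^{1/2})z=P(\zeta^{-1/2})w$. For $g$ as in ii), $v(gz,g^{-1}w)$ and $v(z,w)$ have the same eigenvalues.*

iv) *The function $-\log\det z$ is convex on $\Omega$ with gradient $-z^{-1}$.*

v) *In a spin-factor, $\det(P(\zeta)z)=(\det\zeta)^2\det z$, and $P(\zeta)$ multiplies by $\det\zeta$ every vector $(0,y)$ orthogonal to $\zeta$.*

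We write $z\succeq z'$ for $z-z'\in\bar\Omega$. Functions act on eigenvalues, and $z_+$ is the positive part of $z$. Note that $\pm z\preceq\|z\|e$. The wide neighborhood $N_{-\infty}(\beta)$, $0<\beta<1$, is defined by $\lambda_{\min}(v(z,w))^2\ge(1-\beta)\mu(z,w)$.

Let $\zeta$ be the Nesterov-Todd point of a strictly feasible pair, $g=P(\zeta^{1/2})$ and $\kappa>0$. The substitution $(z,w)\mapsto(\kappa gz,\kappa g^{-1}w)$ replaces $X$ by $gX$, multiplies all gaps by $\kappa^2$, and takes the given pair to a pair $(v,v)$. We call this *scaling at the pair*. By ii), a system (3) of the new problem with scaling point $\zeta'$ is a system of the old problem with scaling point $g\zeta'$. In particular, $e$ corresponds to $\zeta$. After scaling we may take $a=b=v$, and

$$\langle z,w\rangle=\langle v,z\rangle+\langle v,w\rangle-\|v\|^2\qquad(z\in v+X,\ w\in v+X^\perp).\tag{4}$$

## 3 A long-step primal-dual algorithm

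Fix $0<\beta<1$ and $1\le N\le r$, and put

$$\vartheta=\frac{\beta}{30},\qquad h=\frac12\sqrt{\frac Nr},\qquad J=\left\lceil\frac{180N}{\beta(1-\beta)}\right\rceil .$$

Let $\mathcal N$ be the set of strictly feasible pairs with

$$\Big\|\Big(e-v(z,w)\big/\sqrt{(1-\beta)\mu(z,w)}\Big)_+\Big\|\le\vartheta .$$

It contains every strictly feasible pair of $N_{-\infty}(\beta)$. It lies in $N_{-\infty}(\beta')$, where $1-\beta'=(1-\beta)(1-\vartheta)^2$.

Scale at a pair of $\mathcal N$ so that $\|v\|^2=r/(1-\beta)$. Then $v=e+v_1-v_2$, where $v_1=(v-e)_+$, $v_2=(e-v)_+$ and $\|v_2\|\le\vartheta$. Let $\Pi$ be the orthogonal projection onto $X$ and $H=2\Pi-I$. Define

$$\bar v=e+hv_1-2v_2\succeq e/2,\qquad \phi(q)=(q^2+4e)^{1/2},\qquad T(q)=H(\phi(q)-2\bar v).$$

One evaluation of $T$ requires one system (3).

**Proposition 3.1** *For $q\in V$ put*

$$\xi=\Pi q,\quad \eta=\xi-q,\quad \Delta=\tfrac12H(q-T(q)),\quad x=\tfrac12(\phi(q)+q),\quad S=\phi(q)-2e .$$

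*Then $x\in\Omega$, $S\succeq0$, and*

$$\xi=x-\bar v+\Delta,\qquad \eta=x^{-1}-\bar v+\Delta,\qquad \langle\bar v-\Delta,S\rangle=\|\bar v-\Delta-e\|^2 .\tag{5}$$

*Proof.* The spectral decomposition of $q$ gives $x\in\Omega$, $S\succeq0$ and $x^{-1}=\frac12(\phi(q)-q)$. The first two identities follow from $\xi-\eta=q$ and $\xi+\eta=Hq=\phi(q)-2\bar v+2\Delta$. The third is the expansion of $\langle\xi,\eta\rangle=0$, using $\langle x,x^{-1}\rangle=r$ and $x+x^{-1}=S+2e$. ■

**Proposition 3.2** *The map $T$ is nonexpansive and has a fixed point of norm at most $3N/(1-\beta)$.*

*Proof.* For spectral decompositions $q=\sum\lambda_ie_i$ and $q'=\sum\lambda_j'e_j'$ we have

$$\|\phi(q)-\phi(q')\|^2=\sum_{i,j}(\phi(\lambda_i)-\phi(\lambda'_j))^2\langle e_i,e'_j\rangle\le\sum_{i,j}(\lambda_i-\lambda'_j)^2\langle e_i,e'_j\rangle=\|q-q'\|^2,$$

because $\langle e_i,e_j'\rangle\ge0$. As $H$ is an isometry, $T$ is nonexpansive.

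The convex function $\langle\bar v,x\rangle-\log\det x$ is at least $\sum_j(\lambda_j(x)/2-\log\lambda_j(x))$. Its sublevel sets in $(\bar v+X)\cap\Omega$ are therefore closed and bounded, hence weakly compact. At a minimizer $x$ we have $x-\bar v\in X$ and $x^{-1}-\bar v\in X^\perp$. So $q^*=x-x^{-1}$ is a fixed point of $T$.

For $q=q^*$ we have $\Delta=0$, and (5) gives

$$\operatorname{tr}S\le2\|\bar v-e\|^2\le \frac{N}{2(1-\beta)}+8\vartheta^2 .$$

Since $(q^*)^2=S^2+4S$, we get $\|q^*\|\le\operatorname{tr}S+2\le3N/(1-\beta)$. ■

The small eigenvalues of $x$ can be of order $1/N$. The next proposition shows that a residual of constant size nevertheless suffices, provided we take half a step.

**Proposition 3.3** *If $\|q-T(q)\|\le\vartheta$, then $(z^+,w^+)=(v+\xi/2,\ v+\eta/2)$ belongs to $\mathcal N$, and*

$$\mu(z^+,w^+)\le(1-h\beta/4)\,\mu(v,v).$$

*Proof.* We have $\|\Delta\|\le\vartheta/2$. Put $f=\bar v-\Delta-e$. Then

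$$f-hv=-he-(2-h)v_2-\Delta .$$

Hence $hv\preceq e+f$. Since $h\sqrt r\ge1/2$, also $\|f-hv\|\le h\sqrt r\,(1+6\vartheta)$. By (5), $\xi+\eta=S-2f$ and $h\langle v,S\rangle\le\|f\|^2$. Thus

$$\langle v,\xi+\eta\rangle\le\frac{\|f-hv\|^2}{h}-h\|v\|^2\le-h\|v\|^2\big[1-(1-\beta)(1+\beta/5)^2\big]\le-\frac{h\beta}2\|v\|^2 .$$

This proves the bound on the gap.

Next, $2v-\bar v=e+(2-h)v_1\succeq e$. So (5) gives

$$z^+\succeq\tfrac12(e+x+\Delta)\succeq x^{1/2}+\tfrac12\Delta,\qquad w^+\succeq\tfrac12(e+x^{-1}+\Delta)\succeq x^{-1/2}+\tfrac12\Delta .$$

All eigenvalues of $z^+$ and $w^+$ are therefore at least $\lambda=(1-\|\Delta\|)/2$, and the pair is strictly feasible. Write $v^+=v(z^+,w^+)=gz^+=g^{-1}w^+$. The elements $gx^{1/2}$ and $g^{-1}x^{-1/2}$ of $\Omega$ are mutually inverse, so their sum is $\succeq2e$. Hence

$$2v^+\succeq2e+\tfrac12(g+g^{-1})\Delta .\tag{6}$$

Let $D=(e-v^+)_+$. By Proposition 2.1 ii),

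$$\lambda^2\|gD\|^2\le\langle gD,P(z^+)gD\rangle=\langle D,P(v^+)D\rangle\le\|D\|^2 ,$$

and the same bound holds for $g^{-1}D$. Pairing (6) with $D$ gives $2\|D\|^2\le\|\Delta\|\,\|D\|/\lambda$. So $\|D\|\le\|\Delta\|/(1-\|\Delta\|)\le\vartheta$. Since $(1-\beta)\mu(z^+,w^+)\le1$, the pair lies in $\mathcal N$. ■

An iteration of the algorithm is as follows. Scale at the current pair. Starting from $q_0=0$, compute the Halpern iterates

$$q_{j+1}=\frac{j+1}{j+2}\,T(q_j),\qquad 0\le j<J .$$

Take the step of Proposition 3.3 with $q=q_J$, and undo the scaling.

**Theorem 3.4** *Let the starting pair be strictly feasible and lie in $N_{-\infty}(\beta)$. Then all iterates lie in $\mathcal N$, and the gap after $k$ iterations is at most $\varepsilon$ whenever*

$$k\ge\frac8\beta\sqrt{\frac rN}\,\log\frac{\mu^0}{\varepsilon}.$$

*Each iteration solves $J+1$ systems (3), all at the Nesterov-Todd point of the current pair. Its remaining work consists of $O(J)$ algebraic operations and spectral decompositions in $V$.*

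*Proof.* Lieder [8] proved that $\|q_j-T(q_j)\|\le2\|q^*\|/(j+1)$ for $j\ge1$, whenever $T$ is a nonexpansive map of a Hilbert space with a fixed point $q^*$. By Proposition 3.2, $\|q_J-T(q_J)\|\le\vartheta$. Now apply Proposition 3.3 inductively. ■

## 4 Lower bounds

In this section an algorithm is deterministic. It receives $V,a,b$ and the starting pair, learns about $X$ only by posing systems (3), and returns a feasible pair. Its other computations are unrestricted. It has *type* $(K,N)$ if it makes at most $K$ iterations with at most $N$ systems each. By repeating systems we may assume that these numbers are exactly $K$ and $N$.

Let all $Y_i$ be infinite-dimensional and let $b=e$. Put $M=KN$ and $I_j=\{(j-1)N+1,\dots,jN\}$. Fix $f_0\in V$ and a subspace $X_0$ spanned by the units of some spin-factors. We construct

$$X=X_0+\operatorname{span}(x_0,\dots,x_M)$$

while the algorithm runs. The vectors $x_k$ are defined by

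$$\sum_{k=0}^Mc_kx_k=c_0f_0+c_Mf_{K+1}+\sum_{j=1}^K\Big[\theta_jc_{(j-1)N}f_j+\sum_{k\in I_j}\big(\alpha_j(c_k+c_{k-1})p_k+\gamma_j(c_k-c_{k-1})q_k\big)\Big].$$

The choices are made in the following order.

- When the $j$th scaling point $\zeta$ is announced, choose two spin-factors $A_j\neq B_j$, a number $\theta_j\ge0$, a vector $f_j\in Y_{B_j}$, and $\alpha_j,\gamma_j>0$ with $\alpha_j^2\det\zeta_{A_j}=\gamma_j^2\det\zeta_{B_j}$.
- When system number $k\in I_j$ is posed, choose $p_k\in Y_{A_j}$ and $q_k\in Y_{B_j}$.
- After the output is returned, choose $f_{K+1}$ in some $Y_i$.

Each chosen vector has norm one in its space $Y_i$. It is orthogonal to $f_0$, to the vectors chosen earlier, and to all scaling points, right-hand sides and outputs seen so far. System $k$ is answered as if $X$ were $X^k=X_0+\operatorname{span}(x_0,\dots,x_{k-1})$, which is determined by then.

**Proposition 4.1** *All answers are correct for the final subspace $X$. The returned primal point has $c_M=0$.*

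*Proof.* Let $\xi\in X^k$ be the answer to system $k$, with data $\zeta,f$. We must show that $f-P(\zeta)\xi\perp x_l$ for $l\ge k$. Such an $x_l$ is a combination of vectors chosen after this system was posed. So $x_l\perp f$, and by Proposition 2.1 v), $P(\zeta)x_l$ is a combination of the same vectors. It is therefore orthogonal to $X_0$ and to every $x_{l'}$ with $l'<k$, except possibly for $(l,l')=(k,k-1)$. In that case the scalar product is $2(\alpha_j^2\det\zeta_{A_j}-\gamma_j^2\det\zeta_{B_j})=0$.

The last claim holds because $f_{K+1}$ is orthogonal to the output. ■

For a feasible pair $(z,w)$ and any feasible $z'$ we have

$$\langle z,w\rangle\ge\langle z-z',w\rangle=\langle a,z-z'\rangle.\tag{7}$$

**Theorem 4.2** *Let $V$ be the sum of $\mathbf R^d$ and $2d$ infinite-dimensional spin-factors, so that $r=5d$. Let $a=b=e$, with starting pair $(e,e)$. Suppose that, for every $X$, an algorithm of type $(K,N)$ returns a pair with $\mu\le1/20$. Suppose also that each of its scaling points is the Nesterov-Todd point of a strictly feasible pair in $N_{-\infty}(\beta)$ with $1/20\le\mu\le1$. Then*

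$$K\ge\frac1{600}\sqrt{\frac{(1-\beta)r}{N}} .$$

*Proof.* Otherwise $K^2N<(1-\beta)d/72000$. Call $d$ of the spin-factors *free*, and let their units span $X_0$. Take $f_0=(-1,\dots,-1)\in\mathbf R^d$, $\theta_j=0$ and $\gamma_j=2K\sqrt N$. Let $A_j$ be the unused free factor with the largest $\det\zeta_i$, and $B_j$ the unused non-free factor with the smallest. Put $f_{K+1}$ in an unused non-free factor.

Consider the pair $(z,w)$ that defines $\zeta$. By (4), $\operatorname{tr}z+\operatorname{tr}w\le10d$. More than $d/2$ factors of each kind are unused. So some unused free factor has $\det z_i\le100$, and some unused non-free factor has $\det w_i\le100$. Moreover

$$\det\zeta_i\det z_i=\det w_i/\det\zeta_i=\det v(z,w)_i\ge(1-\beta)/20 .$$

It follows that $\alpha_j\le2000\gamma_j/(1-\beta)$.

The cone constraint in $B_j$ implies $|c_{jN}-c_{(j-1)N}|\le\sqrt N/\gamma_j=1/(2K)$. Hence the output has $c_0\le1/2$, and its objective value is at least $d/2+2d$.

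On the other hand, take all $c_k=1$ and put $s_i=\|y_i\|$ in the free factors. This point is feasible, and its value is

$$2d+4\sqrt N\sum_j\alpha_j\le2d+\frac{16000K^2N}{1-\beta}<2d+\frac d4 .$$

By (7) the output has $\mu>1/20$, a contradiction. ■

**Theorem 4.3** *Let $V$ be the sum of $2K+1$ infinite-dimensional spin-factors, so that $r=4K+2$. For every algorithm of type $(K,N)$ there is a problem on $V$, with a starting pair in $N_{-\infty}(1/2)$, for which the output has*

$$\mu\ge\frac{\mu^0}{2r\,(6N)^{2K}} .$$

*Proof.* Take $X_0=0$, and take $f_0,f_{K+1}\in Y_{2K+1}$, with $f_0$ of norm $1/2$ in that space. Let $a=e-f_0$. The starting pair $(e,a)$ lies in $N_{-\infty}(1/2)$ and has $\mu^0=1$. The objective equals $r-c_0/2$.

Label the factors $2j-1,2j$ as $A_j,B_j$ so that $\det\zeta_{B_j}\le\det\zeta_{A_j}$. Put $\theta_j=2^{j-1}$ and $\gamma_j=\theta_j/(2\sqrt N)$. Then $\alpha_j\le\gamma_j$.

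Write $t_j=2^jc_{jN}$ and $\kappa=1/(4N^2)$. The constraint in $B_j$ implies

$$t_{j-1}^2+\kappa(t_{j-1}-t_j/2)^2\le1,$$

and is equivalent to it when $c_k$ is affine in $k$ between $(j-1)N$ and $jN$. For $|t|\le1$ let $F(t)$ be the larger root of $F^2+\kappa(F-t/2)^2=1$. Then $3/4\le F\le1$ and

$$F'(t)=\frac{\kappa(F-t/2)}{2\,(F+\kappa(F-t/2))}\ge\frac\kappa9=(6N)^{-2}.$$

The output has $t_K=0$, so $c_0\le F^K(0)$, where $F^K$ is the $K$th iterate of $F$.

Now put $t_K=1$ and $t_{j-1}=F(t_j)$, and interpolate the $c_k$ affinely. The constraint in $A_j$ holds because $0\le c_k\le2^{1-j}$ in the relevant range. The constraint in the last factor holds because $c_0\le1$ and $c_M\le1/2$. This feasible point has $c_0=F^K(1)\ge F^K(0)+(6N)^{-2K}$. Apply (7). ■

**Remark:** If $N$ is polynomial in $r$, Theorem 4.3 shows that more than $K$ iterations are needed for some $L=O(K\log K)$. So the rank-independent bound $O(L)$ of Theorem 3.4 is optimal up to a factor $\log L$.

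## 5 Some properties of spin-factors

We turn to the dependence on $L$. Assume $m\ge1$, since otherwise $n$ systems determine $X$. Scale at the starting pair so that $\|v\|=1$, and put

$$\nu=\lambda_{\min}(v),\qquad \delta=\frac{\nu^2\varepsilon}{16\mu^0},\qquad \ell=\log\Big(m\log\frac1\delta\Big),\qquad \mathcal D=[\delta,1/\delta]^{2m}.$$

Since $r\nu^2\le1$, we have $\delta\le1/(32m)$.

From now on the $i$th spin component of $z$ is written $2^{-1/2}(s_i,y_i)$. With $z=(z_0,s,y)$ and $w=(w_0,t,u)$,

$$\langle z,w\rangle=\langle z_0,w_0\rangle+\sum_i\big(s_it_i+(y_i|u_i)\big).$$

Let $Y=\bigoplus Y_i$ and $E=Y^\perp$, so that $\dim E=n$, and write $z_E=(z_0,s,0)$. Vectors in $\mathbf R^m$ multiply each other, and elements of $Y$, componentwise. A *block subspace* is a sum $W=\bigoplus W_i$ of closed subspaces $W_i\subset Y_i$.

For $\lambda\in[\delta^2,\delta^{-2}]^m$, let $\Lambda(\lambda)$ act as $1$ on $V_0$ and as $\lambda_i$ on $V_i$. It equals $P(\zeta)$ for a positive combination $\zeta$ of the units of the factors.

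In a complementary pair, $y_i$ and $-u_i$ point in a common direction. The next definition separates these directions $p_i$ from $2m$ scalar magnitudes.

**Definition 5.1** *Let $B\subset\mathcal D$ be a product of closed intervals and $W$ a block subspace. A solution of $\mathcal P(B,\lambda,W)$ consists of $z\in v+X$, $w\in v+X^\perp$, $x=(\sigma,\tau)\in B$, $p\in W$ and $\rho\in Y\cap W^\perp$ such that*

a) $y=\sigma p+\rho$, $\ u=-\tau p-\lambda\rho$, $\ t=\tau-\delta^2s$;

b) $z_0$ *and* $w_0+\delta^2z_0$ *belong to* $\bar\Omega$ *and are orthogonal*;

c) $\gamma\cdot(x'-x)\ge0$ *for all* $x'\in B$, *where* $\gamma=(\gamma^\sigma,\gamma^\tau)$ *and*

$$\gamma_i^\sigma=\tfrac12\tau_i(1-\|p_i\|^2),\qquad\gamma_i^\tau=s_i-\tfrac12\sigma_i(1+\|p_i\|^2).$$

For $W=Y$ we have $\rho=0$, so $\lambda$ plays no role, and we write $\mathcal P(B)$.

**Proposition 5.2** *A solution always exists, and $\mathcal P(B)$ has one with $\|z\|\le4\delta^{-4}$. If $\dim W<\infty$, a solution can be obtained from $n+\dim W+1$ systems with operator $\Lambda(\lambda)$ and one finite-dimensional convex program.*

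*Proof.* Split $y=\bar y+\rho$ with $\bar y\in W$ and $\rho\perp W$. With $\sigma_i,\tau_i$ ranging over the sides of $B$, put

$$\Phi(z)=\langle v,z\rangle+\frac{\delta^2}2\|z_E\|^2+\sum_i\Big[\frac{\lambda_i}2\|\rho_i\|^2+\max_{\tau_i}\tau_i\Big(\min_{\sigma_i}\Big(\frac{\|\bar y_i\|^2}{2\sigma_i}+\frac{\sigma_i}2\Big)-s_i\Big)\Big].$$

This function is convex and continuous, and $\Phi(z)\ge\frac12\delta^2\|z\|^2-\delta^{-2}\|z\|$. So it attains its minimum subject to $z\in v+X$ and $z_0\succeq0$. The point $v$ satisfies Slater's condition.

The inner minimum has gradient $p_i=\bar y_i/\sigma_i$, where $\sigma_i$ is the minimizer. The Kuhn-Tucker conditions therefore give maximizers $\tau_i$ and a vector $w\in v+X^\perp$ satisfying a) and b). Optimality of $\sigma_i$ and $\tau_i$ is condition c). For $W=Y$ we have $\Phi(v)\le2+m\delta^{-2}\le\delta^{-3}$, which gives the norm bound.

Let $\dim W<\infty$, $\Lambda=\Lambda(\lambda)$ and $F=E+W+\mathbf R(\Lambda v+v)$. Solve (3) for a basis of $F$, and let $\Xi\subset X$ be the span of the resulting vectors $\xi$. Minimizing over $v+\Xi$ instead of $v+X$ gives all required properties, except that $w-v$ is only known to be orthogonal to $\Xi$.

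By a), $f=\Lambda(z-v)+w-v$ lies in $F$. Let $(\xi,\eta)$ solve (3) for this $f$. Then $\Lambda(z-v-\xi)=\eta-(w-v)$ is orthogonal to $z-v-\xi\in\Xi$. Both vectors therefore vanish, and $w-v\in X^\perp$. ■

**Proposition 5.3** *Take a solution of $\mathcal P(B,\lambda,W)$ and a solution, marked by primes, of $\mathcal P(B')$, where $B\subset B'$. Then*

$$\gamma\cdot(x'-x)+\sum_i\Big[\tfrac12(\sigma_i\tau_i'+\sigma_i'\tau_i)\|p_i-p_i'\|^2+\lambda_i\|\rho_i\|^2\Big]\le\sum_i(\tau_i'+\lambda_i\sigma_i')(\rho_i|p_i').\tag{8}$$

*Proof.* Expand $0=-\langle z-z',w-w'\rangle$. By b), the contribution of $V_0$ is nonnegative. Omitting the index $i$, the contribution of $V_i$ is

$$-(s-s')(\tau-\tau')+(\sigma p-\sigma'p'\,|\,\tau p-\tau'p')+\delta^2(s-s')^2+\lambda\|\rho\|^2-(\tau'+\lambda\sigma')(\rho|p').$$

By the definition of $\gamma$, the first two terms add up to

$$\tfrac12(\sigma\tau'+\sigma'\tau)\|p-p'\|^2-(\gamma^\sigma-\gamma'^\sigma)(\sigma-\sigma')-(\gamma^\tau-\gamma'^\tau)(\tau-\tau').$$

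Sum over $i$ and use $\gamma'\cdot(x-x')\ge0$. ■

Let $\alpha=1/32$. For a center $c=(\sigma^c,\tau^c)\in\mathcal D$ put

$$B=\{x\in\mathcal D:|x_j-c_j|\le\alpha c_j\ \ \forall j\},\qquad\lambda=\tau^c/\sigma^c,\qquad\|q\|_c^2=\sum_i\sigma_i^c\tau_i^c\|q_i\|^2 .$$

The *local procedure* at $c$ starts with $W=0$ and repeats the following step.

1. Solve $\mathcal P(B,\lambda,W)$. Stop if $R:=(\sum_i\lambda_i\|\rho_i\|^2)^{1/2}\le\delta^3$.
2. Put $U=\bigoplus_i\operatorname{span}(p_i,\rho_i)$. Solve (3) with operator $\Lambda(\tau/\sigma)$ for a basis of right-hand sides in $E+U$.
3. Replace $W$ by the smallest block subspace $W^+$ containing $U$ and the $Y$-components of the resulting vectors $\xi$.

Since $\dim W^+\le m(n+2m+2)$, a step uses two scaling points and $O(mn)$ systems.

For the analysis, fix a solution of $\mathcal P(B)$, marked by primes, with $\|z'\|\le4\delta^{-4}$. Let $d=\operatorname{dist}_c(p',W)$ and $d^+=\operatorname{dist}_c(p',W^+)$.

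**Proposition 5.4** *In every step $d^+\le d/2$. Moreover, there is a set $\Sigma$ of at most $2m$ positive numbers, the same for all steps, such that*

$$d^+\le\max\{96\,d^2/\omega_+,\ \sqrt m\,\omega_-\}\tag{9}$$

*whenever $0\le\omega_-<\omega_+\le\infty$ and $\Sigma\cap(\omega_-,\omega_+)=\emptyset$.*

*Proof.* Condition c) and (8) give $(1-\alpha)^2\|p-p'\|_c^2+R^2\le2(1+\alpha)Rd$. Hence

$$R\le3d,\qquad\|p-p'\|_c\le2d.\tag{10}$$

Consider the following closed subspaces of $Y$:

$$M_1=\{q:\sigma^cq\in X+E\},\qquad M_2=\{q:\tau^cq\in X^\perp+E\},$$
$$Q_1=\{q:\sigma q\in X+E+U\},\qquad Q_2=\{q:\tau q\in X^\perp+E+U\}.$$

We first show that $Q_1\cap Q_2\subset W^+$. Suppose $\sigma q=\xi+f_1$ and $\tau q=-\eta+f_2$, with $\xi\in X$, $\eta\in X^\perp$ and $f_1,f_2\in E+U$. Then $\Lambda(\tau/\sigma)\xi+\eta\in E+U$. So $\xi$ is a combination of the computed solutions, and $q\in W^+$.

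Give $Y$ the norm $\|\cdot\|_x$, defined like $\|\cdot\|_c$ with weights $\sigma_i\tau_i$. If $q$ is orthogonal to $Q_1$ in this norm, then $\tau q\perp X$, so $q\in Q_2$. The orthogonal complements of $Q_1$ and $Q_2$ are thus mutually orthogonal, and

$$\operatorname{dist}_x(p',Q_1\cap Q_2)\le\operatorname{dist}_x(p',Q_1)+\operatorname{dist}_x(p',Q_2).$$

Put $h_1=(\sigma'-\sigma)/\sigma^c$ and $h_2=(\tau'-\tau)/\tau^c$. Their entries are at most $2\alpha$ in absolute value. From $z'-z\in X$ and $w'-w\in X^\perp$ we get

$$\sigma'p'-\sigma p-\rho\in X+E,\qquad\tau'p'-\tau p-\lambda\rho\in X^\perp+E.\tag{11}$$

In particular,

$$p'+(\sigma^c/\sigma)h_1p'\in Q_1=(\sigma^c/\sigma)(M_1+U),$$

and similarly for $Q_2$. Passing between the two norms costs a factor of at most $(1+\alpha)^{1/2}(1-\alpha)^{-3/2}\le2$. Therefore

$$d^+\le2\sum_{k=1}^2\operatorname{dist}_c(h_kp',M_k+U).\tag{12}$$

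Since $h_kp\in U$, (10) bounds each summand by $4\alpha d$. Hence $d^+\le d/2$.

For (9), let $A_kh$ be the component of $hp'$ orthogonal to $M_k$ in $\|\cdot\|_c$, where $h\in\mathbf R^m$. Let $\Sigma$ consist of the positive singular values of $A_1$ and $A_2$. By (10) and (11),

$$\|A_kh_k\|_c\le(1+\alpha)\|p-p'\|_c+R\le6d .$$

Split $h_k=h^++h^-$ along the right singular vectors of $A_k$ with values $\ge\omega_+$ and $\le\omega_-$. Then $|h^+|_2\le6d/\omega_+$. Consequently

$$\operatorname{dist}_c(h^+p',U)\le\|h^+(p'-p)\|_c\le12d^2/\omega_+,\qquad\operatorname{dist}_c(h^-p',M_k)\le2\alpha\sqrt m\,\omega_- .$$

By (12), $d^+\le48d^2/\omega_++\sqrt m\,\omega_-/4$, which implies (9). ■

**Corollary 5.5** *The local procedure stops after $O(m\ell)$ steps.*

*Proof.* Initially $d=\|p'\|_c\le5\delta^{-5}$. By (10), every nonfinal step has $d>\delta^3/3$.

The set $\Sigma$ divides $(0,\infty)$ into at most $2m+1$ intervals. Consider the nonfinal steps with $\omega_-<d\le\omega_+$ for one of them. Since $d$ at least halves in each step, at most 8 of these steps have $d>\omega_+/192$, and at most $1+\log_2m$ have $d\le\sqrt m\,\omega_-$.

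The remaining steps are consecutive, and there is at most one of them if $\omega_+=\infty$. Otherwise the quantity $96d/\omega_+$ starts at or below $1/2$, and by (9) each of its values along these steps is at most the square of the previous one. After $i$ of these steps, $d$ has been multiplied by at most $2^{1-2^i}$. So there are $O(\log\log(1/\delta))$ of them. ■

## 6 A primal-dual algorithm for high accuracy

Consider the output of the local procedure at $c$. Write $\gamma=\pi+\gamma^+-\gamma^-$ as follows. The vector $\gamma^+$ collects the positive entries $\gamma_j$ with $x_j=\delta$, and $-\gamma^-$ collects the negative entries with $x_j=1/\delta$. Put $G=\sum_j|\pi_j|c_j$.

By c), $\pi_j\ne0$ implies $x_j=c_j(1-\alpha\operatorname{sign}\pi_j)$. Hence

$$\pi\cdot x=\pi\cdot c-\alpha G.\tag{13}$$

**Proposition 6.1** *Suppose $G\le\delta^2$, and let $\chi=8\delta/\nu$. Then $(1-\chi)(z,w)+\chi(v,v)$ is strictly feasible, and its gap in the original problem is at most $\varepsilon$.*

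*Proof.* We have $|\pi|_1\le\delta$, $|\pi\cdot x|\le2\delta^2$, and $\|\rho\|,\|\lambda\rho\|\le R/\delta\le\delta^2$. Since $\frac12(1+\|p_i\|^2)\ge\|p_i\|$, conditions a) and b) give

$$z\succeq(0,\gamma^\tau,\rho),\qquad w\succeq(0,\gamma^\sigma,-\lambda\rho)-\delta^2z_E,\qquad\langle z,w\rangle=\gamma\cdot x-\delta^2\|z_E\|^2-R^2.\tag{14}$$

Let $s^v\in[\nu,1]^m$ be the $s$-coordinates of $v$, and put $x^v=(s^v,s^v)$. Substituting (14) into (4) yields

$$\gamma\cdot(x^v-x)+\delta^2\|z_E\|^2\le1+2\delta^2+\delta^2\|z_E\| .$$

Using the decomposition of $\gamma$, we obtain

$$\frac\nu2|\gamma^+|_1+\frac1{2\delta}|\gamma^-|_1+\frac{\delta^2}2\|z_E\|^2\le1+\delta+5\delta^2\le2 .$$

Thus $|\gamma^+|_1\le4/\nu$, $|\gamma^-|_1\le4\delta$ and $\delta^2\|z_E\|\le2\delta$. Now (14) gives $z,w\succeq-8\delta e$ and

$$\langle z,w\rangle\le2\delta^2+\delta|\gamma^+|_1\le5\delta/\nu .$$

The first bound shows that the mixed pair is strictly feasible. By (4), its scalar product is $(1-\chi)\langle z,w\rangle+\chi\le13\delta/\nu\le\varepsilon/\mu^0$. The starting pair has scalar product 1. ■

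Fix a solution of $\mathcal P(\mathcal D)$, marked by stars.

**Proposition 6.2** *If $G>\delta^2$, then $\pi\cdot x^*\le\pi\cdot c-\alpha G/2$.*

*Proof.* Apply (8) with $B'=\mathcal D$. We have $(\rho_i|p_i^*)\le\|\rho_i\|\,\|p_i^*-p_i\|$ and

$$\sigma_i\tau_i^*+\sigma_i^*\tau_i\ge(1-\alpha)\sigma_i^c(\tau_i^*+\lambda_i\sigma_i^*).$$

Maximizing over $\|p_i^*-p_i\|$ gives

$$\gamma\cdot(x^*-x)\le\sum_i\frac{\tau_i^*/\tau_i^c+\sigma_i^*/\sigma_i^c}{2(1-\alpha)}\,\lambda_i\|\rho_i\|^2\le\frac{2R^2}{\delta^2}\le2\delta^4\le\frac{\alpha G}2 .$$

Also $(\gamma^+-\gamma^-)\cdot(x^*-x)\ge0$, because $x^*\in\mathcal D$. Combine these inequalities with (13). ■

We use the centerpoint theorem [14]. For every finite nonempty $\Gamma\subset\mathbf R^{k}$ there is $c\in\operatorname{conv}\Gamma$ such that each closed half-space containing $c$ contains at least $|\Gamma|/(k+1)$ points of $\Gamma$.

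The algorithm starts with the set $\Gamma$ of all points of $\mathcal D$ whose coordinates have the form $\delta(1+\alpha/4)^k$, $k=0,1,\dots$. It repeats the following round.

1. Run the local procedure at a centerpoint $c$ of $\Gamma$.
2. If $G\le\delta^2$, return the pair of Proposition 6.1.
3. Otherwise multiply the negative entries of $\pi$ by $1+\alpha/4$ to obtain $\hat\pi$. Delete from $\Gamma$ all $x'$ with $\hat\pi\cdot x'\ge\hat\pi\cdot c$.

**Theorem 6.3** *Suppose the finite-dimensional convex programs, with their multipliers, and the centerpoints are computed exactly. From any strictly feasible pair, the algorithm returns a strictly feasible pair with gap at most $\varepsilon$ after $O(m^3\ell^2)$ iterations and $O(m^4n\ell^2)$ systems (3). The constants are absolute. For a start in $N_{-\infty}(\beta)$ with fixed $\beta$, the number of systems is*

$$O\Big(r^6\log^2\Big(r\log\frac{\mu^0}\varepsilon\Big)\Big).$$

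*Proof.* Let $\hat x$ be a grid point with $\hat x\le x^*\le(1+\alpha/4)\hat x$. Whenever points are deleted, Proposition 6.2 gives

$$\hat\pi\cdot\hat x\le\pi\cdot x^*\le\pi\cdot c-\alpha G/2<\pi\cdot c-\alpha G/4\le\hat\pi\cdot c .$$

So $\hat x$ is never deleted. Each deletion removes at least a fraction $1/(2m+1)$ of $\Gamma$, and initially $\log|\Gamma|=O(m\ell)$. Hence there are $O(m^2\ell)$ rounds.

Corollary 5.5 gives the two counts, and Proposition 6.1 gives correctness. In $N_{-\infty}(\beta)$ we have $\nu^2\ge(1-\beta)/r$, so $\ell=O(\log(rL))$. ■

**Remark:** The convex programs have $O(mn)$ variables. The grid has $(\log(1/\delta))^{O(m)}$ points, so a direct computation of centerpoints is exponential in $m$.

## 7 Example

Consider the min-max problem of [5, Section 5]:

$$\max_{1\le i\le m}\|C_iy\|\to\min,\qquad y\in y^0+Z .$$

Here $Z$ is a closed subspace of a Hilbert space, the $C_i$ are bounded operators, and the form $\sum_i\|C_iy\|^2$ is coercive on $Z$. The problem has the form (1), with $m$ spin-factors and $r=2m$.

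Let $t_0=2\max_i\|C_iy^0\|>0$. In the coordinates of Section 2, the pair $z_i=(t_0,C_iy^0)$, $w_i=(1/m,0)$ is strictly feasible. The eigenvalues of $v(z,w)^2$ are $(t_0\pm\|C_iy^0\|)/m$, so the pair lies in $N_{-\infty}(1/2)$.

In the multi-criteria design of a linear regulator, $Z$ is the space of trajectories of a linear control system. Under the assumptions of [5], system (3) reduces to two parts.

- The first part depends only on the scaling point. It consists of one matrix Riccati equation, $m+1$ integrations of linear differential equations, and one matrix of order $m+1$.
- The second part depends on the right-hand side. It consists of one more integration and one solve with that matrix.

An iteration of Theorem 3.4 with $N=r$ therefore needs one Riccati equation, $O(m)$ integrations, $O(m^2)$ operations on trajectories and $O(m^3)$ arithmetic operations. These orders are the same as for one iteration of [5]. The totals are as follows.

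| Algorithm | Riccati equations | Linear integrations |
|---|---|---|
| [5, Theorem 4.4] | $O(mL)$ | $O(m^2L)$ |
| $O(\sqrt r\,L)$ methods, same reduction | $O(\sqrt m\,L)$ | $O(m^{3/2}L)$ |
| Theorem 3.4, $N=r$ | $O(L)$ | $O(mL)$ |
| Theorem 6.3 | $O(m^3\log^2(2mL))$ | $O(m^5\log^2(2mL))$ |

## 8 Concluding Remarks

With $O(r)$ right-hand sides per scaling point, the rank disappears from the iteration bound of [5]. If finite-dimensional work is not counted, the total number of systems can be made polynomial in the rank and in $\log\log(\mu^0/\varepsilon)$.

Several questions remain open. Theorem 4.2 covers only path-following algorithms and a constant reduction of the gap, and other scaling points might give a better trade-off. In Theorem 6.3 we do not know whether the square of the logarithm can be removed, or whether the finite-dimensional work can be made polynomial in $m$.
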